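# A Short Proof of an Information-Theoretic Lower Bound on the Generalization Error of Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Venkatasubramanian, Moushegian, Aloui and Tarokh proved a lower bound on the mean squared error of sigmoidal autoencoders for data in $[0,1]^d$. We reprove it with the same constants and for every value of its free parameter. The proof applies to any measurable encoder into $[0,1]^l$ and any $K$-Lipschitz decoder. It shrinks the latent cube toward the code of the input, and then uses only $\log u\le u-1$, the Gaussian normalizing constant and the triangle inequality.

## 1. Background: Autoencoders and Reconstruction Error

- Data are drawn as $X\sim\mathcal D$ in $\mathbb R^d$. An encoder $f$ compresses $X$ to $l<d$ coordinates, and a decoder $g$ maps this code back to $\mathbb R^d$.
- The pointwise error and the **generalization mean squared error** (MSE) are

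$$r(x)=\|x-g(f(x))\|,\qquad \mathcal E=\mathbb E\big[r(X)^2\big].$$

- For sigmoidal networks and data in $[0,1]^d$, the main theorem of [1] bounds $\mathcal E$ from below. The bound involves the two dimensions, a Lipschitz bound $K$ for the decoder, and the differential entropy $h_{\mathcal D}$ of the data.
- Norms are Euclidean and logarithms are natural.

## 2. Noise, Coverings, and Mixtures

- **Noise.** The proof in [1] adds Gaussian noise to the code.
  - It bounds the error of the noisy autoencoder by the estimation error and differential entropy (EEDE) inequality.
  - It returns to the given autoencoder by expanding a square and estimating a cross-term.
- **Coverings.** Lee and Raginsky [2, §2.2.2] had earlier bounded the error of a Lipschitz decoder by replacing the latent set with a finite net and applying rate–distortion theory.
  - Gutman and Śpiewak [3, Theorem VI.1] discretize the latent cube in a similar way.
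  - Neither passage states the theorem of [1]. However, the bound of [2], combined with the Shannon lower bound and optimized over its weight, gives a grid version of inequality (3) below.
- **Mixtures.** The present proof combines two existing ideas.
  - Bounding entropy with a test density is the classical variational approach to rate–distortion lower bounds; see Berger [4].
  - Bounding a mixture from below by shrinking a convex set toward one of its points comes from Blum and Kalai's analysis of universal portfolios [5]; see also [6].
  - The contribution here is to show that this combination gives the exact bound of [1] in a few lines.

## 3. Motivation

- Both earlier routes construct a second coding scheme, noisy or discrete, and estimate how much information it carries.
- We replace that work with a pointwise estimate of one integral. No conditional entropy, mutual information or covering number appears.

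| Task | Noise [1] | Coverings [2] | This paper |
|---|---|---|---|
| Account for the bottleneck | Conditional entropy identity, entropy of the noise, variance and maximum-entropy bounds for the noisy code | Size of a net, rate–distortion converse | A cube of side $t$ has volume $t^l$ |
| Turn entropy into error | Conditional EEDE inequality for vectors | Shannon lower bound | $\log u\le u-1$ |
| Isolate $\mathcal E$ | Expansion and cross-term estimate | Weighted inequality for squares | Triangle inequality and one square |

- Sections 4 and 5 contain the whole proof and use no result from the references.

## 4. Background: Gibbs' Inequality and the Target Bound

- If $X\in[0,1]^d$ has density $p$, then $h_{\mathcal D}=-\mathbb E\log p(X)$. If it has no density, then $h_{\mathcal D}=-\infty$.
- **Gibbs' inequality.** Suppose $X$ has density $p$. Let $q$ be a probability density on $\mathbb R^d$ with $\log q$ bounded on $[0,1]^d$. Since $\log u\le u-1$,

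$$h_{\mathcal D}+\mathbb E\log q(X)=\mathbb E\log\frac{q(X)}{p(X)}\le\int_{\{p>0\}}q(x)\,dx-1\le0. \tag{1}$$

  Taking $q$ uniform on $[0,1]^d$ shows that $h_{\mathcal D}\le0$.

- **Target bound.** In the notation of [1], put

$$\alpha=\frac d{2\pi e},\qquad \beta=\exp\Big(\frac{2h_{\mathcal D}}d\Big),\qquad \gamma=2K\sqrt{ld},$$

$$\mathcal F(s,d,l,K,h_{\mathcal D})=\alpha\beta\Big(\frac{s}{\frac14+s}\Big)^{l/d}-\gamma\sqrt s,\qquad s\ge0.$$

## 5. Lower Bound From a Shrunken Latent Cube

**Setup and assumptions.** Write $Q=[0,1]^l$.

- The data $X$ lie in $[0,1]^d$.
- The encoder $f:[0,1]^d\to Q$ is measurable.
- The decoder $g:Q\to\mathbb R^d$ satisfies $\|g(y)-g(y')\|\le K\|y-y'\|$ for all $y,y'\in Q$.

Sigmoid units take values in $[0,1]$, so this covers the autoencoders of [1]. Under these assumptions $g$ and $r$ are bounded.

For the next three steps, suppose $h_{\mathcal D}>-\infty$. Fix $t\in(0,1]$ and set

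$$a=\sqrt{\alpha\beta}\;t^{l/d},\qquad \delta=Kt\sqrt l.$$

**Step 1: the test density.** The Gaussian $\mathcal N\big(0,\frac{a^2}{d}I_d\big)$ has normalizing constant $(2\pi a^2/d)^{d/2}=t^l e^{h_{\mathcal D}-d/2}$. Averaging its translates by $g(y)$ over $y\in Q$ gives the probability density

$$q(x)=\frac{e^{-h_{\mathcal D}}}{t^{l}}\int_Q\exp\left[\frac d2\left(1-\frac{\|x-g(y)\|^2}{a^2}\right)\right]dy.$$

**Step 2: shrinking the cube.** For $x\in[0,1]^d$, the set $(1-t)f(x)+tQ$ is a cube of side $t$ that lies in $Q$ and contains $f(x)$. Its volume is $t^l$ and its diameter is $t\sqrt l$. Every $y$ in it therefore satisfies $\|x-g(y)\|\le r(x)+\delta$. Restricting the integral to this cube gives

$$h_{\mathcal D}+\log q(x)\ \ge\ \frac d2\left(1-\frac{(r(x)+\delta)^2}{a^2}\right). \tag{2}$$

**Step 3: averaging.** By (1), the left side of (2) has nonpositive mean at $x=X$. Hence $a^2\le\mathbb E[(r(X)+\delta)^2]$, and the triangle inequality in $L^2$ yields

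$$a\le\sqrt{\mathcal E}+\delta. \tag{3}$$

**Theorem (main; Venkatasubramanian et al. [1]).** *Let $X\in[0,1]^d$ have differential entropy $h_{\mathcal D}$. Let $f:[0,1]^d\to[0,1]^l$ be measurable, and let $g:[0,1]^l\to\mathbb R^d$ be $K$-Lipschitz. Then, for every $s\ge0$,*

$$\mathbb E\big[\|X-g(f(X))\|^2\big]\ \ge\ \alpha\beta\Big(\frac{s}{\frac14+s}\Big)^{l/d}-\gamma\sqrt s .$$

*Proof.* If $s=0$ or $h_{\mathcal D}=-\infty$, the right side is nonpositive. Otherwise take $t=\sqrt{s/(\frac14+s)}\in(0,1)$, so that $a^2$ is the first term on the right.

Since $t\le2\sqrt s$, we have $\delta\le2K\sqrt{ls}$. Since $\beta\le1$ and $2\pi e>4$, we have $2a\le\sqrt d$. Using $(\sqrt{\mathcal E}-a)^2\ge0$ and then (3),

$$\mathcal E\ \ge\ a^2-2a\big(a-\sqrt{\mathcal E}\big)\ \ge\ a^2-2a\delta\ \ge\ a^2-2K\sqrt{lds}.\qquad\blacksquare$$

## 6. Properties of the Lower Bound: Every Bottleneck $l<d$

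- For finite $h_{\mathcal D}$ and $K\ge(\pi e\sqrt2)^{-1}$, it is shown in [1] that $\max_s\mathcal F>0$ exactly when $l<d/2$.
- Inequality (3) has no such threshold, and a suitable $t$ can be written down explicitly.

**Corollary (explicit positive bound).** *Under the assumptions of the theorem, suppose also that $h_{\mathcal D}>-\infty$, $K>0$ and $1\le l<d$. Then*

$$\mathcal E\ \ge\ \alpha\beta\Big(1-\frac ld\Big)^2\min\left\{1,\ \Big(\frac{l\alpha\beta}{d^2K^2}\Big)^{\frac l{d-l}}\right\}\ >\ 0.$$

*Proof.* Take

$$t=\min\left\{1,\ \Big(\frac{\sqrt{l\alpha\beta}}{dK}\Big)^{\frac d{d-l}}\right\}.$$

Then $\delta/a=K\sqrt l\,t^{1-l/d}/\sqrt{\alpha\beta}\le l/d$. By (3), $\sqrt{\mathcal E}\ge(1-l/d)\,a$. Squaring gives the claim. $\blacksquare$

- Positivity for all $l<d$ can also be deduced from the covering bound of [2]. The corollary shows that the short proof retains this information.

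## 7. Conclusion

**Takeaways**

- **Proof:** The main theorem of [1] follows from Gibbs' inequality for one Gaussian mixture, estimated on one subcube of the latent space.
- **Scope:** The constants and the range $s\ge0$ are unchanged. The proof needs only data in $[0,1]^d$, a measurable encoder into $[0,1]^l$ and a $K$-Lipschitz decoder.
- **Regime:** Under these assumptions and with finite entropy, the same argument gives a positive bound for every $l<d$.

## References

1. S. Venkatasubramanian, S. Moushegian, A. Aloui and V. Tarokh. An information-theoretic lower bound on the generalization error of autoencoders. *Transactions on Machine Learning Research*, 2025. The statement, notation and proof outline referred to here are those of the authors' ICLR 2026 slides.
2. J. Lee and M. Raginsky. Learning finite-dimensional coding schemes with nonlinear reconstruction maps. arXiv:1812.09658, 2018.
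3. Y. Gutman and A. Śpiewak. New uniform bounds for almost lossless analog compression. arXiv:1906.07620, 2019.
4. T. Berger. *Rate Distortion Theory: A Mathematical Basis for Data Compression*. Prentice-Hall, 1971.
5. A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning* 35, 193–205, 1999.
6. E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 169–192, 2007.
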